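# The Price of Staleness Is Set by the Service-Time Distribution: A Learning-Rate Law for Asynchronous SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** In asynchronous SGD with $P$ learners, a gradient is on average $P-1$ updates old, and existing guarantees shrink the learning rate by a factor of order $P$. We determine the factor that is really needed when the service times $X$ are i.i.d. mixtures of exponentials. On $L$-smooth strongly convex objectives, the largest usable learning rate is $\mathbb E[\cos\Omega X]/L$ up to logarithmic factors, where $\Omega$ solves an explicit scalar equation. Below this threshold we prove an error-runtime bound with no assumption on staleness. Above it, the iterates blow up on a quadratic. For gamma service times of shape $\alpha<1$ the factor lost is only $P^{\alpha/(1+2\alpha)}$, and applying every stale gradient is polynomially faster than discarding them. For $\alpha>1$, and whenever $\Pr(X\le t)=o(t)$, we show that a factor of order $P$ is unavoidable.

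## 1 INTRODUCTION

In asynchronous SGD (Async SGD), each of $P$ learners pushes a gradient to a parameter server (PS) as soon as it is ready. Dutta, Joshi, Ghosh, Dube and Nagpurkar [1] proposed judging such methods by error against wall-clock time, with i.i.d. service times $X$ of general distribution. Two effects compete.

**Throughput.** The PS makes $\lambda=P/\mathbb E X$ updates per unit time. With learning rate $\eta$, the error on an ill-conditioned problem decays at a rate proportional to $\eta\lambda$.

**Staleness.** Old gradients limit $\eta$. If $\eta$ must be of order $1/P$, the gain in throughput cancels. The analysis of [1] assumes that stale gradients stay close to current ones, and so leaves open which $\eta$ a given distribution permits.

This paper has three main results.

1. For mixtures of exponentials we identify a number $p_*$ such that Async SGD converges when $\eta L$ is slightly below $p_*$. If the service time also has a fixed part, only that part is paid for linearly (Theorem 1).
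2. With no fixed part, the iterates blow up when $\eta L$ is slightly above $p_*$ (Theorem 2).
3. If very short service times are rare, $\eta L$ must be $O(1/P)$ (Theorem 3).

| Service time | Largest usable $\eta L$ as $P\to\infty$, up to logarithms |
|---|---|
| Gamma or Weibull, shape $\alpha<1$ | $P^{-\alpha/(1+2\alpha)}$ |
| Exponential | $P^{-1/2}$ |
| Constant $d>0$ plus exponential | $\mathbb EX/(Pd)$ |
| Gamma of shape $\alpha>1$, lognormal, Pareto with finite mean | $O(1/P)$ |

The mean staleness is $P-1$ in every row.

### 1.1 RELATED WORKS

**Worst-Case Delays:** For a fixed delay, the cost of staleness is linear in the delay [2, 3]. For arbitrary delays, the best guarantees replace the maximum delay by the average delay or by $P$ [4, 5]; see [6] for constant learning rates. Thus these analyses all lose a factor of at least order $P$ here.

**Time-Optimal Methods:** Rennala SGD [7] and Ringmaster ASGD [8] are optimal for fixed computation times. The first discards all stale gradients and the second discards very stale ones. Begunov and Tyurin [9] give regimes with random times in which synchronous SGD is nearly optimal for non-convex problems. Our gains concern the transient term for strongly convex problems.

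**Random Delays:** Mitliagkas et al. [10] showed that geometric staleness acts on the expected update like momentum. Yu et al. [11] study staleness distributions through a delay differential equation approximation. Glasgow and Wootters [12] obtain a square-root dependence on the number of machines for a variance-reduced method with memoryless machines.

**Techniques:** Energy estimates for Volterra equations with positive kernels go back to Levin and Halanay [13]. Averaging convexity inequalities over time shifts is the multiplier method of Zames and Falb [14], brought to optimization in [15]. Our smoothed iterate is in the spirit of perturbed iterate analysis [16].

### 1.2 OUR CONTRIBUTIONS

For mixtures of exponentials, the deterministic many-learner limit is stable at every learning rate. The threshold is therefore created entirely by fluctuations. We control these in the actual $P$-learner system, where the delays depend on each other and are correlated with the parameters. This gives matching upper and lower bounds for non-exponential service times.

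Section 2 gives the model and Section 3 the results. Section 4 turns the random update times into a continuous-time equation. The theorems are proved in the Appendix.

## 2 PROBLEM FORMULATION

We minimize $F$, which has minimizer $w^*$ and minimum $F^*$. Put $\Delta=F(w_0)-F^*$. The Euclidean norm is $|\cdot|$, and $\lesssim$ hides absolute constants only.

### 2.1 SYSTEM MODEL

The completion times of the learners form $P$ independent stationary renewal processes with inter-arrival time $X>0$, where $\mathbb EX<\infty$. Let $0<t_1<t_2<\cdots$ be all the completion times. At $t_j$ the PS applies the returned gradient. The same learner then reads $w_j=w(t_j)$ and starts job $j$, which returns $v_j$ at time $t_j+X_j$. Jobs in progress at time $0$ return zero, and no job is cancelled. Thus
$$w(t)=w_0-\eta\sum_j v_j\,\mathbf 1\{t_j+X_j\le t\}.$$
We write $g_j=\nabla F(w_j)$, $\lambda=P/\mathbb EX$ and $a=\eta\lambda$.

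### 2.2 SERVICE TIMES

**Definition 1 (Shifted mixture).** $X$ is a shifted mixture if $X=d+X^\circ$, where $d\ge0$ is constant and $X^\circ$ is exponential with a random rate $R>0$. We write $f$ for the density of $X^\circ$ and $r_0\ge0$ for the essential infimum of $R$.

This class contains the shifted exponential and hyperexponential distributions considered in [1]. It also contains the gamma and Weibull distributions of shape at most one. Define
$$\varphi(s)=\mathbb Ee^{-sX^\circ}=\mathbb E\frac R{R+s},\qquad A(\omega)=\mathbb E\frac{R^2}{R^2+\omega^2},\qquad B(\omega)=\mathbb E\frac R{R^2+\omega^2}.$$
Then $\varphi(i\omega)=A(\omega)-i\omega B(\omega)$.

**Definition 2 (Effective freshness).** Let $\Omega>0$ be the solution of
$$\Omega=\lambda\,A(\Omega)\,\varphi(\Omega),$$
which is unique because the right side decreases. The effective freshness is
$$p_*=A(\Omega)=\mathbb E[\cos\Omega X^\circ].$$

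### 2.3 ASSUMPTIONS

We use the standard assumptions of [1, 17].

1. $F$ is $L$-smooth and $c$-strongly convex. We put $\kappa=L/c$.
2. Each job uses a new mini-batch of size $m$, independent of the service times.
3. Conditionally on the earlier jobs, $\mathbb Ev_j=g_j$ and $\mathbb E|v_j-g_j|^2\le(\sigma^2+M_G|g_j|^2)/m$.

## 3 MAIN RESULTS

### 3.1 ERROR ANALYSIS BELOW THE THRESHOLD

The output is the moving average $y$ defined by $\delta y'=w-y$ and $y(0)=w_0$. It is not fed back to the learners.

**Theorem 1.** There are absolute constants $\theta\in(0,1)$, $C_0$ and $C$ with the following property. Let $X$ be a shifted mixture, $T>0$, $q\in(0,1)$ and $\ell=C_0\log((2+\lambda T)/q)$. Suppose that $\ell^2p_*\le\theta^4$ and
$$\eta L\left(\frac{\ell+M_G/m}{p_*}+\lambda d\right)\le\theta^3.\tag{1}$$
Put $\delta=\theta/(aL)$ and $\rho=\theta\min\{ac,\ r_0,\ 1/\mathbb EX\}$. Then there is an event $\mathcal G$, determined by the completion times, with $\Pr(\mathcal G)\ge1-q$ and the following properties.

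(i) If $r_0>0$, then
$$\mathbb E\big[(F(y(T))-F^*)\mathbf 1_{\mathcal G}\big]\le C\left(e^{-2\rho T}\Delta+\frac{\eta^2\lambda L\sigma^2}{\rho m}\right).$$

(ii) For any $r_0\ge0$, the time average $y_{\rm av}$ of $y$ over $[0,T]$ satisfies
$$\mathbb E\big[(F(y_{\rm av})-F^*)\mathbf 1_{\mathcal G}\big]\le C\left(\frac1{ac}+\mathbb EX\right)\left(\frac\Delta T+\frac{\eta^2\lambda L\sigma^2}m\right).$$

(iii) If $\sigma=0$, the iterates themselves satisfy $\mathbb E\big[\mathbf 1_{\mathcal G}\sum_{t_j\le T}e^{2\rho t_j}|g_j|^2\big]\le C\Delta/(L\eta^2)$.

The condition $\ell^2p_*\le\theta^4$ is a many-learner condition. It holds for large $P$ in all the examples below when $T$ and $1/q$ are polynomial in $P$.

When $ac\le\min\{r_0,1/\mathbb EX\}$, part (i) gives decay of order $\eta c$ per update and an error floor of order $\eta L\sigma^2/(cm)$. This is the form of the bound in [1], now without its staleness assumption. The factor $P$ of worst-case analyses is replaced by $\ell/p_*+\lambda d$.

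### 3.2 INSTABILITY ABOVE THE THRESHOLD

In the next two theorems $F(w)=Lw^2/2$ on $\mathbb R$, the gradients are exact, and $w_0\ne0$.

**Theorem 2.** There is an absolute constant $C$ with the following property. Let $X$ be a shifted mixture with $d=0$, and let $\Gamma\ge2$ and $q\in(0,1)$. If
$$\frac Cq\log\!\Big(\frac{P\Gamma}q\Big)\,p_*\le\eta L\le\sqrt{p_*},$$
then $\sup_j|w_j|>\Gamma|w_0|$ with probability at least $1-q$.

**Theorem 3.** Let $X$ be any service time with $\Pr(X\le t)=o(t)$ as $t\to0$. There is $a_0>0$, independent of $P$, such that for $\eta L=a_0/\lambda$ and every $\Gamma$,
$$\Pr\big(\sup_j|w_j|>\Gamma|w_0|\big)\to1\quad\text{as }P\to\infty.$$
If $X$ is $d>0$ plus an exponential, one can take $a_0\le2/d$.

Any larger learning rate fails on a quadratic of suitably smaller curvature, which is still $L$-smooth. So both theorems bound the learning rates that are safe on the whole class.

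**Remark 1.** Here is the intuition for $p_*$. On curvature $L$, the iterates oscillate at a frequency $\omega\approx aL\varphi(\omega)$. A gradient of age $X$ damps this oscillation in proportion to $\cos\omega X$, so the damping rate is $aLA(\omega)$. The random order of arrivals excites it at rate $\eta^2L^2\lambda$. Equating the two rates gives Definition 2.

### 3.3 WHEN DO STALE GRADIENTS WIN?

Let $d=0$ and suppose that $\Pr(R>r)\asymp r^{-\alpha}$ as $r\to\infty$. For $\alpha<1$ we have $\varphi(x)\asymp A(x)\asymp x^{-\alpha}$, so
$$\Omega\asymp P^{1/(1+2\alpha)},\qquad p_*\asymp P^{-\alpha/(1+2\alpha)}.$$
This covers the gamma and Weibull distributions of shape $\alpha$. For a tail index $1<\alpha<2$ we have $\varphi(x)\asymp1/x$ and $A(x)\asymp x^{-\alpha}$, so $p_*\asymp P^{-\alpha/(2+\alpha)}$. The exponential has $p_*\asymp P^{-1/2}$, and by Lemma 1(c) it is the worst mixture up to a constant. Together with Theorems 1–3, these estimates give the table in Section 1.

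**Corollary 1.** Let $X$ be gamma with fixed shape $\alpha<1$ and rate one, and let the gradients be exact. Let $P$ be large and $\kappa\ge P$, with $\kappa$ and $1/\epsilon$ polynomial in $P$. With probability $0.9$, Async SGD reaches error $\epsilon\Delta$ in time
$$\tilde O\big(\kappa P^{-(1+\alpha)/(1+2\alpha)}\big).$$
On the same learners, gradient descent with learning rate at most $2/L$ that uses only gradients of the current parameter needs worst-case time of order at least $\kappa P^{-1/(1+\alpha)}$ to halve the error with that probability.

*Proof.* Here $r_0=1$. The first claim follows from Theorem 1(i), with equality in (1), and Markov's inequality.

For the second, each update needs a job that started after the previous update. These jobs occupy disjoint time intervals, so by time $T$ at most $T/x$ of them are longer than $x$. The expected number of shorter jobs started by then is $\lambda T\Pr(X\le x)$. Taking $x=P^{-1/(1+\alpha)}$ gives $O(TP^{1/(1+\alpha)})$ expected updates. On a quadratic of curvature $c$, order $\kappa$ updates are needed. ∎

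Stale gradients therefore win by the factor $P^{\alpha^2/((1+\alpha)(1+2\alpha))}$, up to logarithms. The comparison includes Rennala SGD without cancellation. It does not include methods that cancel jobs or add explicit momentum.

## 4 RUNTIME ANALYSIS

Throughout this section $X$ is a shifted mixture.

### 4.1 PROPERTIES OF THE SERVICE TIME

**Lemma 1.** For $x>0$ and real $\omega$:

(a) $\varphi(x)^2\le A(x)\le2\varphi(x)$ and $(1+x\mathbb EX)^{-1}\le\varphi(x)\le A(x)+xB(x)$.

(b) $A(\omega)\ge A(x)\,x^2/(x^2+\omega^2)$.

(c) $\Omega\ge\min\{r_0,\lambda/4\}$ and $\sqrt{p_*}+Pp_*^2\ge1$.

*Proof.* Part (a) follows from $R^2+x^2\le(R+x)^2\le2(R^2+x^2)$, Jensen's inequality and $\mathbb E[1/R]\le\mathbb EX$. Part (b) follows from $(R^2+x^2)(x^2+\omega^2)\ge x^2(R^2+\omega^2)$.

If $\Omega\le r_0$, then $A(\Omega),\varphi(\Omega)\ge1/2$, so $\Omega\ge\lambda/4$. Finally, $1\le\varphi(\Omega)(1+\Omega\,\mathbb EX)=\varphi(\Omega)+Pp_*\varphi(\Omega)^2$, and $\varphi(\Omega)^2\le p_*$. ∎

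### 4.2 REGULARITY OF THE UPDATE TIMES

Let $N(J)$ count the $t_j$ in an interval $J$.

**Lemma 2.** Suppose that $p_*\le10^{-4}$ and $\ell\ge C_0\log((2+\lambda T)/q)$. With probability at least $1-q$, every interval $J\subset[0,T]$ with $|J|\le1/\Omega$ satisfies
$$\big|N(J)-\lambda|J|\big|\le\ell+\sqrt{\ell\lambda|J|}.\tag{2}$$

*Proof.* We have $\Pr(X\le3/\Omega)\le e^3\varphi(\Omega)\le e^3\sqrt{p_*}\le1/2$. So for $|J|\le3/\Omega$, the count $N_1$ of one learner satisfies
$$\mathbb EN_1=|J|/\mathbb EX,\qquad \Pr(N_1\ge n)\le2^{1-n}\,\mathbb EN_1.$$
Hence $\log\mathbb Ee^{z(N_1-\mathbb EN_1)}\lesssim z^2\,\mathbb EN_1$ for $|z|\le1/2$. The learners are independent, so Chernoff's bound gives $|N(J)-\lambda|J||\lesssim x+\sqrt{x\lambda|J|}$ with probability at least $1-2e^{-x}$.

Take a union bound over the at most $(2+\lambda T)^2$ such intervals with endpoints on a grid of mesh $1/\lambda\le1/\Omega$. Then bound any other interval between two grid intervals. ∎

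Let $\tau$ be the infimum of the times $t$ at which (2) fails for some $J\subset[0,t]$ with $|J|\le1/\Omega$, capped at $T$. This is a stopping time. Put $\mathcal G=\{\tau=T\}$. If $\ell\Omega\le\lambda$, cutting into pieces of length $1/\Omega$ shows that every $J\subset[0,\tau]$ satisfies
$$\big|N(J)-\lambda|J|\big|\lesssim\ell+\sqrt{\ell\lambda|J|}+\lambda|J|\sqrt{\ell\Omega/\lambda}.\tag{3}$$
We delete all jobs started after $\tau$. This leaves $w$ unchanged on $[0,\tau]$. The number of remaining jobs is deterministically bounded, so the second moments below are finite.

### 4.3 A CONTINUOUS-TIME EQUATION

Fix $\delta>0$ and a real $\rho$. Put $k(t)=\delta^{-1}e^{-t/\delta}\mathbf 1\{t\ge0\}$ and $g(t)=\nabla F(y(t))$, with $y=w_0$ at negative times. With $\mathrm D_t$ the unit mass at $t$, define
$$u(t)=\frac1\lambda\sum_jk(t-t_j-d)\,g_j,\qquad n=\sum_j\big[v_j\mathrm D_{t_j+X_j}-g_jf(\cdot-t_j-d)\big].$$
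Since $y'=-\eta\sum_jk(\cdot-t_j-X_j)v_j$, we have the exact equation
$$y'=-a\,f*u-\eta\,k*n.\tag{4}$$
Let $h=u-g$, and put
$$\langle x_1,x_2\rangle=\int_0^\tau e^{2\rho t}x_1\cdot x_2\,dt,\qquad\|x\|^2=\langle x,x\rangle,\qquad S=\sum_je^{2\rho(t_j+X_j)}|v_j|^2.$$
A hat denotes the Laplace transform at $s=-\rho+i\omega$.

Reveal the jobs in the order in which they start. Then $t_j$, $w_j$ and the event $\{t_j\le\tau\}$ are known before $(R_j,X_j,v_j)$ is drawn. The summands of $\hat n(s)$ are therefore martingale differences, and
$$\mathbb E|\hat n(s)|^2\le\mathbb ES.\tag{5}$$

**Lemma 3.** Suppose that $|\rho|\delta\le1/4$, $d\le\delta$ and $\varepsilon^2:=\ell/(\lambda\delta)+\ell\Omega/\lambda\le1$. Put
$$D=L^2\delta^2\|y'\|^2+\delta|g(0)|^2+\ell^2L^2\eta^2S/\lambda.$$
Then, pathwise, $\|h\|^2\lesssim\varepsilon^2\|g\|^2+D$ and
$$\int_0^\infty e^{2\rho t}|u|^2dt\lesssim\frac1\lambda\sum_je^{2\rho t_j}|g_j|^2\lesssim\|g\|^2+D.\tag{6}$$

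*Proof.* Let $J_j=[t_j-\ell/\lambda,t_j]$. By (3), each $J_j$ contains $O(\ell)$ completions, and each time lies in $O(\ell)$ of the $J_j$. The difference $w-y=\delta y'$ shrinks between completions and jumps by $-\eta v_i$ when job $i$ completes. So for $t\in J_j$,
$$|w_j-y(t_j)|^2\lesssim\delta^2|y'(t)|^2+\ell\eta^2\sum_{i:\,t_i+X_i\in J_j}|v_i|^2,$$
$$|g(t_j)|^2\lesssim|g(t)|^2+\frac{L^2\ell}\lambda\int_{J_j}|y'|^2.$$
Average over $t\in J_j$ and sum over $j$, using $\ell/\lambda\le\delta$. This gives
$$\frac{L^2}\lambda\sum_je^{2\rho t_j}|w_j-y(t_j)|^2\lesssim D\tag{7}$$
and then the second inequality in (6).

Let $z(t)=\lambda^{-1}\sum_jk(t-t_j)$. For $0\le t\le\tau$,
$$z(t)=\frac1{\lambda\delta}\int_0^\infty k(x)N([t-x,t])\,dx.$$
So (3) gives $|z(t)-1+e^{-t/\delta}|\lesssim\varepsilon$. After $\tau$ the function $z$ decreases, so $z\lesssim1$ everywhere. The first inequality in (6) now follows from Cauchy–Schwarz.

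Suppose that $d=0$. Cauchy–Schwarz also gives
$$|h(t)|^2\lesssim(\varepsilon^2+e^{-t/\delta})|g(t)|^2+\frac{L^2}\lambda\sum_jk(t-t_j)\big(|w_j-y(t_j)|^2+|y(t)-y(t_j)|^2\big).$$
Integrate against $e^{2\rho t}$. The terms $|w_j-y(t_j)|^2$ are handled by (7). For the others, integration by parts and Cauchy–Schwarz give, for $0\le t'\le\tau$,
$$\int_{t'}^\tau e^{2\rho t}k(t-t')|y(t)-y(t')|^2dt\lesssim\delta^2\int_{t'}^\tau e^{2\rho t}k(t-t')|y'(t)|^2dt.$$
Using this with $t'=t_j$, and $z\lesssim1$, bounds the terms $|y(t)-y(t_j)|^2$ by $O(D)$. Using it with $t'=0$ does the same for $e^{-t/\delta}|g(t)|^2$.

A shift $d\le\delta$ delays $u$ by $d$. The extra terms are $O(d|g(0)|^2+\|g-g(\cdot-d)\|^2)=O(D)$. ∎

## 5 CONCLUSIONS

Mean staleness does not determine the learning rate that Async SGD can use. For mixtures of exponentials, the effective freshness $p_*$ does, and on ill-conditioned problems $P$ learners shorten the transient by a factor of about $Pp_*$.

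Several questions remain. Our bounds differ by logarithmic factors, and they concern finite horizons and finite blow-up factors. The term $\lambda d$ is proved sharp only for shifted exponentials. We have not optimized the error floor. We have also not treated the $K$-async and $K$-batch-async variants of [1] for $K>1$.

## A PROOF OF THEOREM 1

We allow any $0\le\rho\le\theta\min\{ac,r_0,1/\mathbb EX\}$. The constant $\theta$ is small, and implied constants do not depend on it.

By Lemma 1(c), $\rho\le\frac14\min\{r_0,\Omega,1/\delta\}$. The hypotheses give $d\le\delta$, $\ell^2\eta L\le1$ and
$$\varepsilon^2\le\ell\eta L/\theta+\ell p_*^{3/2}\le2\theta^2p_*.$$
So Lemmas 2 and 3 apply. Since $R\ge4\rho$,
$$\operatorname{Re}\varphi(s)\ge\tfrac34A(\omega),\qquad|\varphi(s)|^2\le\mathbb E\frac{R^2}{|R+s|^2}\lesssim A(\omega).\tag{8}$$

Inside transforms and convolutions, $g$ and $h$ are set to zero outside $[0,\tau]$. On that interval $f*u=f*g+f*h$. Let $E(t)=F(y(t))-F^*$, and define
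$$\Psi=\mathbb E\big[e^{2\rho\tau}E(\tau)\big],\qquad I=\mathbb E\int_0^\tau e^{2\rho t}E\,dt,\qquad Q=\frac a{2\pi}\,\mathbb E\int A|\hat g|^2d\omega,$$
$$Y=\frac{\mathbb E\|y'\|^2}a,\qquad G=ap_*\mathbb E\|g\|^2,\qquad U=a\,\mathbb E\|h\|^2,\qquad V=L\eta^2\,\mathbb ES.$$
Also put $\Delta_\sigma=\frac{\eta^2\lambda L\sigma^2}m\int_0^Te^{2\rho t}dt$.

### A.1 Error terms

Since $|g(0)|^2\le2L\Delta$, we have $a\,\mathbb ED\lesssim\theta^2Y+\theta\Delta+V$. Lemma 3 gives
$$U\lesssim\theta^2(G+Y)+\theta\Delta+V.\tag{9}$$
We have $\mathbb Ee^{2\rho X}\lesssim1$, and the $t_j$ have intensity $\lambda$. So Assumption 3 and (6) give
$$V\lesssim(1+M_G/m)\,\eta L\,(G/p_*+a\,\mathbb ED)+\Delta_\sigma.$$
By (1), after absorbing a small multiple of $V$,
$$V\lesssim\theta^3(G+Y+\Delta)+\Delta_\sigma.\tag{10}$$
Next apply Parseval's identity to (4), using (5), (8) and $\int|\hat k|^2d\omega\lesssim1/\delta$. This gives
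$$Y\lesssim Q+U+V/\theta.\tag{11}$$

### A.2 Energy balance

The chain rule gives $\Psi=\Delta+2\rho I+\mathbb E\langle g,y'\rangle$. We substitute (4). By (8),
$$a\,\mathbb E\langle g,f*g\rangle\ge\tfrac34Q,\qquad a\,\mathbb E|\langle g,f*h\rangle|\lesssim\sqrt{QU}.$$
For the noise, let $\mathbf 1_j$ be the indicator of $(t_j+d,t_j+X_j]$. Write $n=n_1+n_2$, where
$$n_1=\sum_j\big[v_j\mathrm D_{t_j+X_j}-g_jR_j\mathbf 1_j\big],\qquad n_2=\sum_jg_j\big[R_j\mathbf 1_j-f(\cdot-t_j-d)\big].$$

*The term $n_2$.* Its summands are martingale differences in starting order. Direct integration gives
$$\mathbb E\left[\Big|R\int_0^{X^\circ}e^{-st}dt\Big|^2\,\middle|\,R\right]=\frac{2R}{R-2\rho}\operatorname{Re}\frac R{R+s}\lesssim\frac{R^2}{R^2+\omega^2}.$$
Hence $\mathbb E|\hat n_2|^2\lesssim A(\omega)\,\mathbb ES$. Cauchy–Schwarz with weight $A$ yields
$$\eta\,\mathbb E|\langle g,k*n_2\rangle|\lesssim\sqrt{QV/\theta}.$$

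*The term $n_1$.* Use the real-time filtration that reveals $R_j$ when job $j$ starts and $v_j$ when it completes. In this filtration $M(t)=n_1([0,t])$ is a square-integrable martingale. The process $\xi=\delta\,k*n_1$ satisfies $d\xi=-\xi\,dt/\delta+dM$, so Itô's formula gives
$$\mathbb E\big[e^{2\rho\tau}|\xi(\tau)|^2+\|\xi\|^2/\delta\big]\le\mathbb ES.$$
The process $g$ is adapted and absolutely continuous, with $|g'|\le L|y'|$ and $|g|^2\le2LE$. Integration by parts gives
$$(1/\delta-2\rho)\,\mathbb E\langle g,\xi\rangle=\mathbb E\big[\langle g',\xi\rangle-e^{2\rho\tau}g(\tau)\cdot\xi(\tau)\big].$$
Here the stochastic integral has mean zero because $\sup_{t\le\tau}|g|$ is square integrable. Therefore
$$\eta\,|\mathbb E\langle g,k*n_1\rangle|\lesssim\sqrt{\theta YV}+\sqrt{\Psi V}.$$

Collecting terms and using Young's inequality,
$$\Psi+Q\lesssim\Delta+\rho I+U+\theta^2Y+V/\theta.\tag{12}$$

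### A.3 High frequencies

The dissipation $Q$ controls $g$ well only at frequencies up to $\Omega$. Convexity controls the rest. For $x\in\{y,g,E\}$, extended by its initial value to negative times, let $\bar x(t)=\int_0^\infty\Omega e^{-\Omega t'}x(t-t')\,dt'$. Smooth convex functions satisfy
$$\frac{|g(t)-g(t')|^2}{2L}\le g(t)\cdot(y(t)-y(t'))+E(t')-E(t).$$
Average over $t'$, apply Jensen's inequality and integrate in $t$. This gives
$$\frac{\mathbb E\|g-\bar g\|^2}{2L}\le\mathbb E\langle g,y-\bar y\rangle+\frac{\Delta+2\rho I}{\Omega-2\rho}.\tag{13}$$

The signal $y-\bar y$ is $y'$ passed through the filter $1/(\Omega+s)$. With $\tilde R=R-\rho$ and $\tilde\Omega=\Omega-\rho$,
$$-\operatorname{Re}\frac R{(R+s)(\Omega+s)}=\frac{R(\omega^2-\tilde R\tilde\Omega)}{(\tilde R^2+\omega^2)(\tilde\Omega^2+\omega^2)}\le\frac R{(\tilde R+\tilde\Omega)^2}\lesssim\frac R{\Omega(R+\Omega)}.$$
Substituting (4), and using (5) and (8), we obtain
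$$\mathbb E\langle g,y-\bar y\rangle\lesssim\frac{a\varphi(\Omega)}\Omega\,\mathbb E\|g\|^2+\frac{\sqrt{QU}}\Omega+\eta\sqrt{\frac{\mathbb E\|g\|^2\,\mathbb ES}\Omega}.$$
Definition 2 gives $La\varphi(\Omega)/\Omega=\eta L/p_*\le\theta^3$. By Lemma 1(a), $Lap_*/\Omega\le2\theta^3$. So (13) implies
$$ap_*\mathbb E\|g-\bar g\|^2\lesssim\theta^3G+\sqrt{QU}+\sqrt{GV}+\Delta+\rho I.$$
Now $\bar g$ is $g(0)e^{-\Omega t}$ plus $g$ passed through the filter $\Omega/(\Omega+s)$. Lemma 1(b) with $x=\Omega$ therefore gives $ap_*\mathbb E\|\bar g\|^2\lesssim Q+\Delta$. Adding the two bounds and absorbing the terms in $G$,
$$G\lesssim Q+U+V+\Delta+\rho I.\tag{14}$$

### A.4 Function values

Let $\nu=1/\mathbb EX$. Lemma 1(a,b) gives $A(\omega)\ge\nu^2/(4(\nu^2+\omega^2))$. Put $x(t)=e^{\rho t}(y(t)-w^*)$ on $[0,\tau]$. Extend $x$ continuously to $\mathbb R$ with tails that decay exponentially at rate $\nu$. Since $|y-w^*|^2\le2E/c$ and $\rho\le\nu$,
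$$\mathbb E\int_{\mathbb R}\Big(|x|^2+\frac{|x'|^2}{\nu^2}\Big)dt\lesssim\frac Ic+\frac{\Delta+\Psi}{c\nu}+\frac{aY}{\nu^2}.$$
Convexity gives $I\le\mathbb E\int_0^\tau e^{\rho t}g\cdot x\,dt$. By Parseval and Cauchy–Schwarz, $I^2$ is at most a constant times $Q/a$ times the right side above. Hence
$$I\lesssim\Big(\frac1{ac}+\mathbb EX\Big)(\Delta+\Psi+Q+Y).\tag{15}$$

### A.5 Combining the bounds

Let $\Xi=\Psi+Q+Y+G$. By (10), (9) and (15),
$$V/\theta+U+\rho I\lesssim\theta(\Xi+\Delta)+\Delta_\sigma/\theta.$$
Then (12), (11) and (14) give $\Xi\lesssim\Delta+\theta\,\Xi+\Delta_\sigma/\theta$. Fix $\theta$ small enough to absorb $\theta\,\Xi$. We obtain $\Xi+V\le C(\Delta+\Delta_\sigma)$.

The bound on $\Psi$ gives (i). Taking $\rho=0$ in (15) and using Jensen's inequality gives (ii). The bound on $V$ gives (iii). ∎

## B PROOF OF THEOREM 2

Rescale so that $L=w_0=1$. Then $g=y$ and $v_j=w_j$. Put $\Lambda=\eta/p_*$. We fix a small absolute $\theta$ and then take $C$ large in terms of $\theta$. Implied constants depend on neither.

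The hypothesis and Lemma 1(c) give
$$\sqrt{p_*}\le1/\Lambda,\qquad\eta\le1/\Lambda,\qquad Pp_*^2\ge1/2.$$
Use Section 4 with
$$b=\frac1{\Lambda\,\mathbb EX},\quad\rho=-b,\quad T=\frac{2\log(P\Gamma)}b,\quad\delta=\frac\theta a,\quad\ell=C_1\log\frac{P\Gamma}q.$$
Since $\Lambda\le(2P)^{1/4}$, a large absolute $C_1$ ensures $\Pr(\mathcal G)\ge1-q/2$. The ratio $\ell/(q\Lambda)$ is as small as we wish. Lemma 3 applies, and $\varepsilon^2\le2\ell\eta/\theta$ is small.

Let $\mathcal B$ be the event that $\tau=T$ and $|w|\le\Gamma$ on $[0,T]$. It suffices to show that $\Pr(\mathcal B)\le q/2$. In this appendix, norms and transforms are taken over $[0,\infty)$, and $s=b+i\omega$. Define
$$\beta_j=\eta^2e^{-2bt_j}w_j^2,\qquad V=1+\sum_j\beta_j,\qquad\chi(s)=s+a\varphi(s),\qquad Z=1+\delta s-\eta\hat n.$$
Equation (4) becomes
$$\chi\hat y+a\varphi\hat h=1-\eta\hat k\hat n=\frac Z{1+\delta s}.\tag{16}$$
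By (6), $\|u\|^2\lesssim V/(a\eta)$. We will find a band of frequencies on which $Z$ has more energy than (16) allows.

On $\mathcal B$ we have $2^l\le V<2^{l+1}$ for one of $O(\ell)$ levels $l\ge0$. A sum over jobs *stopped at level $l$* keeps only the terms $j$ with $1+\sum_{i\le j}\beta_i<2^{l+1}$. This condition is known before $X_j$ is drawn, so stopping preserves martingales. At the level containing $V$, stopping changes nothing.

### B.1 The error $h$

Jensen's inequality gives $a|\varphi|^2\le a\operatorname{Re}\varphi\le\operatorname{Re}\chi$ in the right half-plane. So $\operatorname{Re}(1/\chi)$ is positive and harmonic there, and it dominates its Poisson integral:
$$\frac1\pi\int\frac{x^2}{x^2+\omega^2}\operatorname{Re}\frac1{\chi(b+i\omega)}\,d\omega\le\frac x{\chi(b+x)}\le1\qquad(x>0).$$
Letting $x\to\infty$ yields $\int|a\varphi/\chi|^2d\omega\le\pi a$.

Solve (16) for $\hat y$ and substitute in the transform of (4). Using $|a\varphi^2/\chi|\le1$ and $|\hat k|\le1$,
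$$|\widehat{y'}|\le|a\varphi/\chi|+2a|\hat h|+\big(|\hat k|+|a\varphi/\chi|\big)\,|\eta\hat n|.$$
The square of the bracket has integral $O(a/\theta)$. At level $l$, the stopped sum satisfies $\mathbb E|\eta\hat n|^2\le2^{l+1}$. Apply Markov's inequality at each level. On $\mathcal B$, outside an event of probability $q/4$,
$$\|y'\|^2/a\lesssim a\|h\|^2+\frac\ell{q\theta}V.$$

After time $T$ at most $P$ jobs complete, so $|u|+|y|\lesssim P\Gamma$ on $\mathcal B$. These times contribute $O(aP^2\Gamma^2e^{-2bT}/b)=O(1)$ to $a\|h\|^2$. Lemma 3 now gives
$$a\|h\|^2\lesssim a\varepsilon^2(\|u\|^2+\|h\|^2)+\theta^2\|y'\|^2/a+1+\ell^2\eta V.$$
Since $\theta$ and $\varepsilon$ are small and $\ell\eta\le1$, the last two displays imply
$$a\|h\|^2\lesssim\frac\ell{q\theta}V.\tag{17}$$

### B.2 A resonant band

Let $W=\theta a\eta$, so that $W\ge\max\{ap_*,b\}$. Let $\omega_0$ be the least $\omega\ge\Omega$ with $aB(\omega)\le1$. Recall that
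$$\chi(i\omega)=aA(\omega)+i\omega(1-aB(\omega)).$$
If $\omega_0>\Omega$, the imaginary part vanishes at $\omega_0$. If $\omega_0=\Omega$, Lemma 1(a) gives $\Lambda\Omega=a\varphi(\Omega)\le W+\Omega$, so $\Omega\le W$. In both cases $|\chi(i\omega_0)|\le2W$.

For $\operatorname{Re}s\ge0$ and $\operatorname{Im}s\ge\omega_0$ we have $|\chi'(s)|\le1+aB(\omega_0)\le2$ and $|\varphi(s)|^2\le p_*$. Thus $|\chi(s)|\le6W$ on the band $\omega\in[\omega_0,\omega_0+W]$. On this band also $1\le|1+\delta s|\lesssim1$, because $|s|\le|\chi|+a|\varphi|\lesssim a$.

Let $\|Z\|_\circ^2$ be the average of $|Z|^2$ over the band, with real inner product $\langle\cdot,\cdot\rangle_\circ$. By (16), Parseval, $y=u-h$ and (17),
$$\|Z\|_\circ^2\lesssim W\|u\|^2+\Big(W+\frac{a^2p_*}W\Big)\|h\|^2\lesssim\Big(\theta+\frac\ell{q\theta^2\Lambda}\Big)V.$$
Our choice of constants therefore gives
$$\|Z\|_\circ^2<V/2.\tag{18}$$

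### B.3 The noise in the band

Write $Z=Z_0+\sum_j\zeta_j$, with partial sums $Z_j$, where
$$Z_0=1+\delta s,\qquad\zeta_j=-\eta w_je^{-st_j}\big(e^{-sX_j}-\varphi(s)\big).$$
We have $\|\zeta_j\|_\circ^2\ge\beta_j(1-2bX_j-2\sqrt{p_*})$. Hence
$$\|Z\|_\circ^2\ge V-2\sum_j\beta_j\big(bX_j+\sqrt{p_*}\big)+2\sum_j\langle Z_{j-1},\zeta_j\rangle_\circ.\tag{19}$$
Stopped at level $l$, the first sum has expectation $O(2^l/\Lambda)$.

The second sum is a martingale. Put
$$\psi(t)=\frac1W\int_0^W\overline{Z_{j-1}(\omega_0+\omega)}\,e^{-i\omega t}d\omega.$$
The conditional variance of its $j$th term is at most $\beta_j\mathbb E_X|\psi(t_j+X)|^2$. Partition the line into intervals $J$ of length $1/W$. By the one-dimensional Sobolev inequality and Parseval,
$$\sum_J\sup_J|\psi|^2\lesssim W\int|\psi|^2+\frac1W\int|\psi'|^2\lesssim\|Z_{j-1}\|_\circ^2.$$
The density of $X$ decreases, so $t_j+X$ falls in any given $J$ with probability at most $\Pr(X\le1/W)\le e\,\varphi(W)$. Since $x\varphi(x)$ increases and $W\ge\Lambda\lambda p_*^2$,
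$$\varphi(W)\le\max\Big\{1,\frac\Omega W\Big\}\varphi(\Omega)\le\max\Big\{\sqrt{p_*},\frac{\varphi(\Omega)^2}{\Lambda p_*}\Big\}\le\frac1\Lambda.$$
The conditional variance is thus $O(\beta_j\|Z_{j-1}\|_\circ^2/\Lambda)$. At level $l$, Doob's inequality gives $\mathbb E\max_j\|Z_j\|_\circ^2\lesssim2^l$. So the stopped second sum in (19) has variance $O(4^l/\Lambda)$.

By Markov's and Chebyshev's inequalities, both stopped sums are at most $2^l/8$ in absolute value at every level, except with probability $O(\ell/\Lambda)\le q/4$. Then (19) gives $\|Z\|_\circ^2\ge V/2$, contradicting (18). So $\mathcal B$ lies in the union of the two exceptional events, and $\Pr(\mathcal B)\le q/2$. ∎

## C PROOF OF THEOREM 3

### C.1 An unstable root

Let $\Phi(s)=\mathbb Ee^{-sX}$. The hypothesis gives
$$x\Phi(x)=x^2\int_0^\infty e^{-xt}\Pr(X\le t)\,dt\to0\quad\text{as }x\to\infty.$$
Suppose that $\Phi(s)/s$ takes no negative real value on $\operatorname{Re}s>0$. By the open mapping theorem it has no zero there either, so its principal square root has positive real part. Harnack's inequality then gives $\sqrt{\Phi(x)/x}\ge\sqrt{\Phi(1)}/x$ for $x\ge1$, a contradiction. Hence there are $a_0>0$ and $s_0$ with
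$$\operatorname{Re}s_0>0,\qquad s_0+a_0\Phi(s_0)=0.$$

For a shifted exponential of rate $r$, put $H(s)=-s/\Phi(s)=-s(s+r)e^{sd}/r$. Choose $\omega\in(0,\pi/(2d))$ with $\tan\omega d=r/\omega$. Then $H(i\omega)=\omega/\sin\omega d\le\pi/(2d)$. At $s=i\omega$, the ratio $H'/H=1/s+1/(s+r)+d$ has positive real part. So the local inverse of $H$ sends slightly larger real values into the right half-plane, and we can take $a_0\le2/d$.

### C.2 Blow-up

Rescale so that $L=w_0=1$ and $\eta=a_0/\lambda$. No jobs are deleted here. On the event $\sup_j|w_j|\le\Gamma$,
$$s_0\hat w(s_0)=1-\eta\sum_jw_je^{-s_0(t_j+X_j)}.$$
Write $N(t)=N([0,t])$. Since $s_0+a_0\Phi(s_0)=0$, this identity rearranges to
$$1=\eta\sum_jw_je^{-s_0t_j}\big(e^{-s_0X_j}-\Phi(s_0)\big)+a_0\Phi(s_0)\int_0^\infty e^{-s_0t}w(t)\Big(\frac{dN(t)}\lambda-dt\Big).$$

The sum, stopped when $|w_j|$ first exceeds $\Gamma$, is a martingale. So the first term has second moment at most $\eta^2\Gamma^2\lambda/(2\operatorname{Re}s_0)$, which tends to zero.

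Split the integral at a fixed $T$. On our event, the part beyond $T$ is bounded by a variable of mean $2\Gamma e^{-T\operatorname{Re}s_0}/\operatorname{Re}s_0$. On $[0,T]$, the law of large numbers and monotonicity give $\sup_t|N(t)/\lambda-t|\to0$ in probability. The total variation of $w$ there is at most $a_0\Gamma N(T)/\lambda$. Integration by parts shows that this part tends to zero in probability.

Let $P\to\infty$ and then $T\to\infty$. The right side of the identity, restricted to our event, tends to zero in probability, while the left side equals one. Therefore $\Pr(\sup_j|w_j|\le\Gamma)\to0$. ∎
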